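# A restarted Hooke and Jeeves—CARTopt hybrid method for nonsmooth optimization without bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Robertson, Price and Reale for their Hooke and Jeeves—CARTopt hybrid allows the iterates to escape to infinity, even when the objective $f$ has a minimizer. A restarted version of the method is given which closes this gap. The objective need only be measurable and bounded below on bounded sets. For a chosen radius $h>0$, let $M_h$ be the set of points that minimize the essential lower envelope of $f$ within distance $h$. With probability one, either the whole sequence converges to a point of $M_h$, or its set of cluster points is exactly $M_h$. With $h=0$, the sequence converges almost surely to a local minimizer of every locally Hölder function that has one. For real analytic or continuous semialgebraic $f$, it almost surely converges when a local minimizer exists and has no cluster point otherwise. In two or more dimensions, no method using function values alone can extend this last equivalence to $C^\infty$ functions, or converge to a local minimizer of every continuous function with bounded level sets.

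**keywords:** CARTopt, direct search, essential local minimizer, Hooke and Jeeves, nonsmooth, unbounded level sets.

## 1 Introduction

Consider the problem

$$\min_x f(x), \qquad x\in\mathbb{R}^n, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is known only through its values and may be discontinuous. Throughout, $\|\cdot\|$ is the maximum norm, $B(x,r)$ is the open cube of radius $r$ about $x$, $B(x,\infty)=\mathbb{R}^n$, and $\lambda$ is Lebesgue measure. Robertson, Price and Reale [10] use the following notion of a solution.

**Definition 1. (Essential local minimizer).** *A point $x$ is an essential local minimizer of $f$ if $f\ge f(x)$ almost everywhere on some neighborhood of $x$.*

Their method alternates between the Hooke and Jeeves algorithm [8] and the random search CARTopt [11]. For $f$ lower semi-continuous and bounded below, Theorem 9 of [10] lists three possible outcomes:

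- There are infinitely many grid local minimizers, and their cluster points are almost surely essential local minimizers.
- The method stays at one point, which is almost surely an essential local minimizer.
- The iterates are unbounded.

The third outcome gives no solution, and neither does the first when there are no cluster points. This can happen on simple problems. The function $x^2e^{-x^2}$ is bounded and analytic, with a nondegenerate global minimizer at $0$. Started from $x=3$, every Hooke and Jeeves step to the right succeeds, and the iterates tend to $+\infty$.

Other analyses exclude escape by assumption. The stationarity results in [3, 16] concern limits of subsequences, whose existence comes from a boundedness hypothesis. The closest later result is that of Audet, Bouchet and Bourdin [2], whose covering step yields local minimizers of piecewise continuous functions. It requires $f$ to be bounded below with bounded level sets. The global form of CARTopt [12] works in a box. Methods for finding all local minimizers from evaluations [9, 13] treat smooth functions on compact domains. Algebraic methods can work on all of $\mathbb{R}^n$, see for example [7], but they need the coefficients of a polynomial objective.

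In this paper the existence of cluster points is proved instead of assumed. Random sampling cannot detect a change to $f$ on a null set, so the results are stated using a local form of the essential infimum used by Solis and Wets [14]. The *essential lower envelope* of $f$ is

$$g(x)=\sup_{\delta>0}\ \operatorname*{ess\,inf}_{B(x,\delta)} f. \tag{2}$$

**Definition 2. (Visible minimizer).** *For $0<r\le\infty$, let $M_r$ be the set of points $x$ such that $g(x)<\infty$ and $f\ge g(x)$ almost everywhere on $B(x,r)$. The points of $M_0=\bigcup_{r>0}M_r$ are called visible minimizers.*

If $f$ is continuous, then $M_0$ and $M_\infty$ are its sets of local and global minimizers. If $f$ is lower semi-continuous, every visible minimizer is an essential local minimizer. An essential local minimizer with finite value can fail to be visible only on the null set $\{f<g\}$.

The method has a parameter $h\in[0,\infty]$, which corresponds to the minimum search radius $h_\Omega$ of [10]. For $f$ measurable and bounded below on bounded sets, Theorem 11 gives the following with probability one.

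- If $h>0$, the reported sequence either converges to a point of $M_h$, or has exactly $M_h$ as its set of cluster points. It therefore lacks cluster points only when $M_h$ is empty.
- If $h=0$ and $f$ is locally Hölder, the whole sequence converges to a local minimizer whenever $f$ has one.
- If $h=0$ and $f$ is tame, the sequence converges to a visible minimizer when there is one, and has no cluster point otherwise. Tame functions include real analytic functions and discontinuous semialgebraic functions.

Theorem 16 shows that for $n\ge2$ the regularity conditions in the last two statements cannot simply be dropped, whatever method is used.

Several devices are borrowed. Comparing a sample point with nearby sample points is the basis of multi level single linkage [9]. Enlarging the search region after each failure resembles the expanding truncations of stochastic approximation [5]. Following the first surviving branch of a finitely branching tree is a classical argument in computability theory; see [4] for limit constructions on locally compact spaces. Here these are combined with a test that can be applied retrospectively, which is what removes the need for any modulus of continuity when $h>0$.

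Section 2 states the algorithm, and Sections 3–5 describe its components. Convergence is proved in Section 6. Section 7 contains the impossibility results, and Section 8 concludes.

## 2 The Algorithm

The method changes that of [10] in three ways. Each local phase is cut off after finitely many evaluations. A point is reported only after it passes a test against other sampled points. When no acceptable point remains, the method restarts in a larger region. The reported function values need not decrease.

### 2.1 The Envelope and the Cells

A *cell of level $j$* is a cube $2^{-j}(a+[0,1)^n)$ with $a\in\mathbb{Z}^n$ and $j\ge1$. When $g(x)$ is finite and $\delta>0$, write

$$V(x,\delta)=\{y\in B(x,\delta): f(y)<g(x)+\delta\}.$$

**Definition 3. (Thick point).** *A point $x$ with $g(x)$ finite is thick if, for some $p>0$, $\lambda(V(x,\delta))\ge\delta^p$ for all small $\delta>0$.*

Suppose $|f(y)-f(x)|\le C\|y-x\|^\alpha$ near $x$, with $C,\alpha>0$. Then $g(x)=f(x)$, and for small $\delta$ the set $V(x,\delta)$ contains a cube of radius $\min\{\delta,(\delta/C)^{1/\alpha}\}$. So $x$ is thick.

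The following assumption is in force throughout. Every lower semi-continuous objective satisfies it.

**Assumption 4.** *The function $f$ is Lebesgue measurable and bounded below on every bounded set.*

**Proposition 5.**

(a) *The envelope $g$ is lower semi-continuous, $g>-\infty$, and $f\ge g$ almost everywhere.*

(b) *If $g(x)<\infty$, then $\lambda(V(x,\delta))>0$ for every $\delta>0$.*

(c) *For $r>0$, $x\in M_r$ if and only if $g(x)<\infty$ and $g\ge g(x)$ on $B(x,r)$.*

(d) *If $f$ is lower semi-continuous, then $f\le g$ and every visible minimizer is an essential local minimizer. Conversely, an essential local minimizer with $f(x)=g(x)<\infty$ is visible.*

**Proof.** If $f\ge c$ almost everywhere on an open set, then $g\ge c$ throughout that set. This gives lower semi-continuity of $g$, the bound $g>-\infty$, and the forward implication in (c).

If $f(x)<g(x)$, there are a rational open cube $C\ni x$ and a rational $q$ with $f(x)<q<\operatorname{ess\,inf}_C f$. Then $x$ lies in the null set $C\cap\{f<q\}$. There are countably many such sets, which proves (a) and hence the rest of (c).

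Part (b) holds because $\operatorname{ess\,inf}_{B(x,\delta)}f\le g(x)$. In (d), lower semi-continuity gives $f(x)=\sup_\delta\inf_{B(x,\delta)}f\le g(x)$, and the remaining claims follow from the definitions. □

### 2.2 Algorithm Details

The algorithm is stated in Figure 1, with the user's starting point taken as the origin. The reported points, in order, form the sequence $\{z_m\}$. This sequence may be finite, in which case it has no cluster point. As in the analysis of [10], no stopping rule is imposed.

> 1. **Initialize:** Choose $h\in[0,\infty]$ and positive integers $N_k$ with $N_k^{1/k}\to\infty$. Set $i=1$ and $T_0=\emptyset$. Let $L_0$ be the empty list. All cells are unmarked.
> 2. **For** stages $k=1,2,\dots$ **do**
>
>    (a) Set $i_k=i$, $\ \rho_k=\max\{\min\{h,k\},\,1/i_k\}$, and $\Omega_k=B(0,\,i_k+2+\rho_k)$.
>
>    (b) **Local phase:** Take finitely many Hooke and Jeeves and CARTopt steps in $\Omega_k$.
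>
>    (c) **Global phase:** Evaluate $f$ at $N_k$ independent uniform points of $\Omega_k$. Form $T_k$ by adding to $T_{k-1}$ the points from (b) and (c) at which $f$ is finite.
>
>    (d) **Screening:** Form the list $L_k$ from points of $T_k$ which pass test $k$.
>
>    (e) If $L_k$ is non-empty, report its first entry.
>
>    (f) **Restart:** If $L_k$ is empty, perform a sweep and increase $i$ by one.

Figure 1: The restarted hybrid algorithm. The test is defined in Section 4, and the list and sweep in Section 5.

We write $T=\bigcup_kT_k$, $\ i_\infty=\lim i_k$, and

$$\rho_\infty=\lim\rho_k=\max\{h,1/i_\infty\},\qquad \Omega_\infty=B(0,\,i_\infty+2+\rho_\infty).$$

Each compact subset of $\Omega_\infty$ lies in $\Omega_k$ for all large $k$.

## 3 Local and Global Phases

The local phase supplies low points cheaply, and may start from any point found so far. The analysis asks only that, for each fixed null set, its trial points almost surely avoid that set. CARTopt has this property because it samples from densities. A Hooke and Jeeves run has it if the grid center is displaced by a small random vector with a density, after the mesh size and orientation have been fixed. Each of the countably many grid points then has a density.

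The global phase supplies the points needed for convergence. All of the probability in the convergence proof is contained in the next result.

**Proposition 6.** *If $M_h$ contains a thick point, fix one such point $x_*$ in advance. With probability one, all of the following hold.*

(P1) *$f(y)\ge g(y)$ for every $y\in T$.*

(P2) *$T$ meets $V(x,\delta)$ whenever $x\in\Omega_\infty$, $g(x)<\infty$ and $\delta>0$.*

(P3) *For all large $k$, every cell of level $k$ contained in $\Omega_k$ contains a point evaluated at stage $k$.*

(P4) *If $x_*$ has been fixed, then for all large $k$ the inclusion $V(x_*,2^{-k})\subset\Omega_k$ implies that $T_k$ meets $V(x_*,2^{-k})$.*

**Proof.** Property (P1) holds because $\{f<g\}$ is a fixed null set.

Since $i_k\le k$ and $\rho_k\le k$, we have $\Omega_k\subset B(0,2k+2)$. Let $A$ be a fixed measurable set with $\lambda(A)\ge2^{-pk}$. By conditioning on the history before the global phase of stage $k$, the probability that $A\subset\Omega_k$ and all $N_k$ points miss $A$ is at most

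$$\exp\!\big(-N_k2^{-pk}(4k+4)^{-n}\big). \tag{3}$$

For fixed $p$ and all large $k$, this is at most $\exp(-2^k)$. The Borel–Cantelli lemma gives (P4). It also gives (P3), after a union bound over the at most $((4k+4)2^k)^n$ cells of level $k$ in $B(0,2k+2)$.

Now consider the countably many sets $A=C\cap\{f<q\}$ of positive measure, where $C$ is a rational open cube and $q$ is rational. By (3), almost surely $T$ meets each such set that lies in $\Omega_k$ for all large $k$. Given $x$ and $\delta$ as in (P2), choose $C$ with $x\in C\subset B(x,\delta)$ and with closure in $\Omega_\infty$. Choose $q$ with $g(x)<q<g(x)+\delta$. Then $A$ has positive measure by (2), and $A\subset V(x,\delta)$. □

In Sections 4–6 we consider a run on which (P1)–(P4) hold.

## 4 The Screening Test

A point $y\in T$ *passes test $j$* if

$$f(y)\le f(w)+2^{-j}\quad\text{for all } w\in T_j \text{ with } \|w-y\|<\rho_j-2^{-j}. \tag{4}$$

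The comparison set is $T_j$, but $y$ may have been found long after stage $j$. Thus a minimizer whose good neighbors are very rare can still be recognized once one of them is sampled. Applying the test requires no new evaluations.

The next result shows that the test accepts good points near minimizers, and that it accepts nothing else in the limit when the radius stays positive.

**Proposition 7.**

(a) *If $x\in M_r$ and $\rho_j\le r$, then every point of $T\cap V(x,2^{-j})$ passes test $j$.*

(b) *Let $y_l\in T$ pass test $j_l$, where $j_l\to\infty$ and $y_l\to x$. If $\rho_\infty>0$ and $B(x,\rho_\infty)\subset\Omega_\infty$, then $x\in M_{\rho_\infty}$ and $f(y_l)\to g(x)$.*

**Proof.** For (a), let $y\in T\cap V(x,2^{-j})$ and let $w$ be as in (4). Then $\|w-x\|<r$, so (P1) and Proposition 5(c) give

$$f(w)\ge g(w)\ge g(x)>f(y)-2^{-j}.$$

For (b), fix $w\in T\cap B(x,\rho_\infty)$. For large $l$ we have $w\in T_{j_l}$ and $\|w-y_l\|<\rho_{j_l}-2^{-j_l}$. Lower semi-continuity of $g$, (P1) and (4) give

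$$g(x)\le\liminf_l f(y_l)\le\limsup_l f(y_l)\le f(w). \tag{5}$$

Taking $w$ to be a fixed late term of $\{y_l\}$ shows that $g(x)<\infty$.

Let $u\in B(x,\rho_\infty)$ with $g(u)<\infty$. For each small $\delta>0$, (P2) provides a point $w\in T\cap B(x,\rho_\infty)$ with $f(w)<g(u)+\delta$. Hence (5) remains true with $g(u)$ in place of $f(w)$. This shows that $x\in M_{\rho_\infty}$, and the choice $u=x$ gives $f(y_l)\to g(x)$. □

## 5 Lists and Restarts

### 5.1 Forming the List

Let $S_k$ be the set of points of $T_k$ which pass test $k$. Below, ties in $f$ are broken by order of evaluation.

If $L_{k-1}$ is empty, then $L_k$ lists $S_k\cap B(0,i_k)$ in order of increasing $f$.

Otherwise $L_k$ starts empty, and the entries $y$ of $L_{k-1}$ are taken in order. For each $y$, the points of $S_k\cap B(y,2^{2-k})$ not yet in $L_k$ are appended in order of increasing $f$, and $y$ is called their *parent*. Thus $L_k$ contains every point of $S_k$ at distance less than $2^{2-k}$ from $L_{k-1}$.

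**Proposition 8.** *If there are finitely many restarts, the first entry of $L_k$ converges to a point $z_*$ with $\|z_*\|\le i_\infty+2$.*

**Proof.** Let $k_0$ be the stage after the last restart, or $k_0=1$ if there is none. The lists $L_k$ with $k\ge k_0$ are finite and non-empty. For $k_0\le j\le k$, each entry of $L_k$ has a unique ancestor in $L_j$, at distance at most

$$\sum_{l>j}2^{2-l}=2^{2-j}. \tag{6}$$

By induction on $k$, the positions of these ancestors in $L_j$ are non-decreasing along $L_k$. So the ancestor of the first entry of $L_k$ is the first entry of $L_j$ that has a descendant in $L_k$.

The set of entries of $L_j$ with a descendant in $L_k$ is finite and non-empty, and it shrinks as $k$ grows. It is therefore eventually constant. By (6), the first entries of all late lists lie within $2^{2-j}$ of a single point. Since $j$ is arbitrary, they form a Cauchy sequence. The bound on $z_*$ follows from (6) with $j=k_0$, because $L_{k_0}\subset B(0,i_\infty)$. □

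### 5.2 The Sweep

A sweep at stage $k$ considers every level $j\le k$. For each unmarked cell of level $j$ that contains a point of $T_k$ passing test $j$, it reports the lowest such point and marks the cell. Marks are permanent. Each sweep reports finitely many points, since $T_k$ is finite.

A report made in a sweep is given the level of its cell. A report made in Step 2(e) at stage $k$ is given level $k$. Two facts follow at once.

(R1) A report of level $j$ passes test $j$.

(R2) For each $j$, only finitely many reports of level $j$ lie in any given bounded set.

## 6 Convergence

### 6.1 Tame Functions

When $h=0$ the radius $\rho_k$ can tend to zero, and Proposition 7(b) no longer applies. For the following class, a quantitative descent property takes its place.

**Definition 9. (Tame function).** *The function $f$ is tame if there is a polynomially bounded o-minimal structure on the real field in which $\{(x,f(x)):x\in C,\ f(x)<\infty\}$ is definable for every bounded cube $C$.*

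Semialgebraic functions, continuous or not, and real analytic functions on $\mathbb{R}^n$ are tame. We use three standard facts about such structures [6].

- Sets described by first-order formulas in definable sets are definable.
- A definable set with empty interior has measure zero.
- A definable function $D:(0,1)\to(0,\infty)$ satisfies $D(t)>t^p$ for some $p>0$ and all small $t$.

**Proposition 10.** *Let $f$ be tame.*

(a) *If $g(x)<\infty$, there is a $p$ such that $V(x,\delta)$ contains a cube of radius $\delta^p$ for all small $\delta$. In particular, $x$ is thick.*

(b) *Suppose $M_0=\emptyset$, and let $K$ be a compact cube. There is a $p$ with the following property for all small $\rho>0$. For every $y\in K$ with $g(y)<\infty$, the cube $B(y,\rho)$ contains a cube of radius $\rho^p$ on which $f<g(y)-\rho^p$.*

**Proof.** For (a), $V(x,\delta)$ is definable and has positive measure, so it has interior. The supremum of the radii of the cubes it contains is then a positive definable function of $\delta$. The third fact gives the result.

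For (b), first note that $g(x)<c$ if and only if there is a $c'<c$ such that $B(x,\delta)\cap\{f<c'\}$ has interior for every $\delta\in(0,1)$. Hence $g$ is definable on $K$.

Fix $\rho\in(0,1)$. Call $t\in(0,1]$ *admissible for $y$* if $B(y,\rho)$ contains a cube of radius $t$ on which $f<g(y)-t$. All smaller positive values are then admissible too. We claim that some $t$ is admissible for every $y\in K$ with $g(y)<\infty$. By compactness, it suffices to prove this near each $x\in K$.

If $g=\infty$ throughout $B(x,\rho/2)$, there is nothing to prove. Otherwise, since $x\notin M_{\rho/2}$, some $u\in B(x,\rho/2)$ has $g(u)<g(x)$. By (a), there are an open cube $C\subset B(x,\rho/2)$ and a real number $a<g(x)$ with $f<a$ on $C$. Choose $t>0$ less than the radius of $C$, with $a+t<g(x)$. The set $B(x,\rho/2)\cap\{g>a+t\}$ is an open neighborhood of $x$. For $y$ in this neighborhood, $C\subset B(y,\rho)$ and $f<g(y)-t$ on $C$. This proves the claim.

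The supremum of the values $t$ admissible for all such $y$ is therefore a positive definable function of $\rho$. The third fact completes the proof. □

### 6.2 Main Result

**Theorem 11.** *Let Assumption 4 hold and let $h\in[0,\infty]$. With probability one, exactly one of the following occurs.*

(a) *There are finitely many restarts. The sequence $\{z_m\}$ is infinite and converges to a point $z_*\in M_h$, and $f(z_m)\to g(z_*)$.*

(b) *There are infinitely many restarts. The set $M_h$ contains no thick point, and every point of $M_h$ is a cluster point of $\{z_m\}$. If $h>0$, or if $f$ is tame, there are no other cluster points.*

**Proof.** Suppose there are finitely many restarts. Every late stage $k$ makes exactly one report, which passes test $k$. By Proposition 8 the reports converge to a point $z_*$ with $B(z_*,\rho_\infty)\subset\Omega_\infty$. Here $\rho_\infty$ is positive and at least $h$, so $M_{\rho_\infty}\subset M_h$. Proposition 7(b) now gives (a).

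For the rest of the proof suppose there are infinitely many restarts. Then $i_k\to\infty$, $\Omega_\infty=\mathbb{R}^n$ and $\rho_\infty=h$. Each $x\in M_h$ lies in some $M_r$ with $\rho_j\le r$ for all large $j$. Indeed, if $h>0$ we may take $r=h$, and if $h=0$ then $\rho_j\to0$. Hence Proposition 7(a) applies to $x$ for all large $j$.

*The set $M_h$ has no thick point.* Suppose otherwise, and let $x_*$ be the point fixed in Proposition 6. By (P4), for all large $l$ there is a point $y_l\in T_l\cap V(x_*,2^{-l})$. For large $l$ this point lies in $S_l\cap B(0,i_l)$, and

$$\|y_l-y_{l-1}\|<3\cdot2^{-l}<2^{2-l}.$$

Choose a large $k$ such that stage $k-1$ ends in a restart. Then $y_k\in L_k$, and by induction $y_l\in L_l$ for every $l\ge k$. So there are no further restarts, a contradiction.

*Every $x\in M_h$ is a cluster point.* For each large $j$, (P2) gives a point $y\in T\cap V(x,2^{-j})$, and this point passes test $j$. Let $Q$ be the cell of level $j$ containing $y$. Some sweep occurs at a stage $k\ge j$ with $y\in T_k$, and $Q$ is marked during or before that sweep. The report that marks $Q$ lies within $2^{1-j}$ of $x$. Different levels give different terms of $\{z_m\}$, so $x$ is a cluster point.

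*There are no others if $h>0$.* Let a subsequence of $\{z_m\}$ converge to $x$. By (R2) its levels tend to infinity. Then (R1) and Proposition 7(b) give $x\in M_h$.

*There are no others if $h=0$ and $f$ is tame.* Every point of $M_0$ is thick by Proposition 10(a), so $M_0=\emptyset$. Let $K$ be a compact cube, and apply Proposition 10(b) with $\rho=1/(2j)$. Since $\rho_j=1/i_j\ge1/j$, for large $j$ we have

$$\rho\le\rho_j-2^{-j},\qquad \rho^p>2^{-j},\qquad K+B(0,1)\subset\Omega_j .$$

Take any $y\in T\cap K$. By (P1), $g(y)\le f(y)<\infty$. The cube supplied by Proposition 10(b) contains a cell of level $j$, and hence by (P3) a point $w$ evaluated at stage $j$. This point satisfies

$$\|w-y\|<\rho_j-2^{-j},\qquad f(w)<g(y)-\rho^p<f(y)-2^{-j}.$$

So $y$ fails test $j$. The threshold on $j$ does not depend on $y$. By (R1) and (R2), only finitely many reports lie in $K$. Since $K$ was arbitrary, there is no cluster point. □

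In case (a) with $h<\infty$, all trial points lie in one bounded set. For the smooth results of [10] this is a hypothesis (Assumption 5(a) there).

The first corollary is the direct replacement for Theorem 9 and Corollary 10 of [10].

**Corollary 12.** *Let $f$ be lower semi-continuous and let $h>0$. With probability one, every cluster point of $\{z_m\}$ is an essential local minimizer lying in $M_h$, and a cluster point exists if and only if $M_h\ne\emptyset$. If $M_h$ contains a thick point, then almost surely the whole sequence converges.*

**Proof.** Combine Theorem 11 with Proposition 5(d). □

**Corollary 13.** *Each of the following holds with probability one.*

(a) *If $h=0$ and $f$ is locally Hölder with at least one local minimizer, then $\{z_m\}$ converges to a local minimizer.*

(b) *If $h=\infty$ and $f$ is locally Hölder, then $\{z_m\}$ converges to a global minimizer when the infimum is attained, and has no cluster point otherwise.*

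(c) *If $h=0$ and $f$ is tame and satisfies Assumption 4, then $\{z_m\}$ converges to a visible minimizer when one exists, and has no cluster point otherwise.*

**Proof.** In each case every point of $M_h$ is thick. So case (a) of Theorem 11 occurs if $M_h\neq\emptyset$, and case (b) occurs otherwise. □

Two variants follow from the same proof. The first finds all of $M_h$, and the second is deterministic.

**Corollary 14.**

(a) *Let Assumption 4 hold and let $h>0$. If every list $L_k$ is taken to be empty, then with probability one the set of cluster points of $\{z_m\}$ is exactly $M_h$.*

(b) *Let $f$ be lower semi-continuous, and suppose $\{y\in B(x,\delta):f(y)<f(x)+\delta\}$ has interior whenever $f(x)<\infty$ and $\delta>0$. Then $g=f$. Replace the random points of Step 2(c) by the centers of the cells of level $k^2$ contained in $\Omega_k$, and allow any finite local phase. Then Theorem 11 holds on every run, with "thick" meaning that for some $p$ the set $V(x,\delta)$ contains a cube of radius $\delta^p$ for all small $\delta$.*

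**Proof.** In (a) every stage is a restart. The two arguments that identify the cluster points for $h>0$ in Theorem 11 do not use the lists, so they apply unchanged.

In (b) the interior condition gives $g\le f$, and Proposition 5(d) gives $f\le g$. So (P1) is automatic. Property (P2) follows from the interior condition, (P3) from $k^2\ge k$, and (P4) from $k^2>pk$ for large $k$. Nothing else about the sampling was used. □

The interior condition in (b) follows from Assumption 1(c) of [2]. That assumption partitions the domain of $f$ into sets on which $f$ is continuous, each contained in the closure of its interior. For lower semi-continuous objectives of this kind and $h>0$, all cluster points are therefore ordinary local minimizers, and they exist exactly when $M_h\ne\emptyset$. Neither the lower bound nor the bounded level sets of [2] is needed.

## 7 Impossibility Results and Discussion

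Theorem 11 has two qualifications. Spurious cluster points are excluded only when $h>0$ or $f$ is tame, and convergence of the whole sequence is guaranteed only when $M_h$ has a thick point. This section shows that for $n\ge2$ no method avoids both kinds of restriction, or even either one.

A *method* is any measurable rule which uses a random seed and the values observed so far to choose its next trial point, and to report finitely many points between evaluations. The proofs hide changes to the objective where the method is unlikely to have looked. This is a standard idea in global optimization; see for example [15].

**Proposition 15.** *Let $f,f_1,f_2,\dots$ be continuous, with $f=f_s$ outside an open set $U_s$. Let $E_s$ be a measurable property of the reports made before evaluation $t_s+1$. Suppose that on $f_s$, with probability at least $1-2^{1-s}$, the property $E_s$ holds and the first $t_s$ trial points avoid $U_s$. Then on $f$, almost surely, $E_s$ holds for all large $s$.*

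**Proof.** Use the same seed for every run. On the stated event, the runs on $f$ and $f_s$ agree through $t_s$ evaluations. So $E_s$ fails on $f$ with probability at most $2^{1-s}$, and the Borel–Cantelli lemma applies. □

Note also that if sets $U(w)$ decrease to the empty set as $w\downarrow0$, then for a fixed objective and fixed $t$, the probability that the first $t$ trial points meet $U(w)$ tends to zero.

Say that a method *succeeds* on $f$ if, almost surely, some cluster point of its reports is a local minimizer of $f$.

**Theorem 16.** *Let $n\ge2$.*

(a) *Suppose a method succeeds on every $C^\infty$ function that is bounded below and has a local minimizer. Then there is a $C^\infty$ function, bounded below and with no local minimizer, on which it almost surely has a cluster point.*

(b) *Suppose a method succeeds on every continuous function with bounded level sets. Then on some such function it almost surely has at least two cluster points.*

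**Proof.** We take $n=2$, with coordinates $(u,v)$. For larger $n$, add the squares of the remaining coordinates to every function below.

*Part (a).* We construct a valley whose flat portion shrinks to a point. Let $\theta(u)=e^{-1/u}$ for $u>0$, and $\theta(u)=0$ otherwise. Let $\chi$ be a $C^\infty$ function equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Set

$$b_1(u)=\theta(-u)-\theta(u-1),\qquad \gamma_1=0,\qquad f_1=v^2+b_1(u),\qquad \varepsilon_0=1 .$$

We construct $C^\infty$ functions $f_s$, $\gamma_s$ and $b_s$ such that:

1. $\partial_v^2f_s\ge1+2^{1-s}$.
2. $f_s=(v-\gamma_s(u))^2+b_s(u)$ whenever $|v-\gamma_s(u)|\le\varepsilon_{s-1}$.
3. $|\gamma_s|\le1$, and each derivative of $\gamma_s$ is bounded.
4. $b_s$ is bounded, constant on $[0,1/s]$, and strictly decreasing on either side of that interval.

These hold for $s=1$. They imply that $f_s$ is bounded below and has local minimizers, all lying in $B(0,2)$.

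Let $E_s$ be the property that at least $s$ reports lie in $B(0,2)$. Since the method succeeds on $f_s$, there is a $t_s$ by which $E_s$ holds with probability at least $1-2^{-s}$. Write $d=v-\gamma_s(u)$. Choose $0<w_s\le\varepsilon_{s-1}$ so that the first $t_s$ trial points on $f_s$ meet

$$U_s=\{0<|d|<w_s\}$$

with probability at most $2^{-s}$. Put $a_s(u)=1+\theta(u-\frac1{s+1})$, so that $1\le a_s<2$, and define

$$f_{s+1}=f_s+2\varepsilon_sa_s(u)\,d\,\chi(d/w_s),\qquad \gamma_{s+1}=\gamma_s-\varepsilon_sa_s,\qquad b_{s+1}=b_s-\varepsilon_s^2a_s^2 .$$

Here $0<\varepsilon_s\le w_s/6$ is so small that $f_{s+1}-f_s$ and its partial derivatives of order up to $s+1$ are bounded by $2^{-s}$.

Properties 1 and 4 persist. So does property 3, because $\varepsilon_s\le6^{-s}$. If $|v-\gamma_{s+1}(u)|\le\varepsilon_s$, then $|d|\le3\varepsilon_s\le w_s/2$, and completing the square gives property 2.

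The difference $f_{s+1}-f_s$ vanishes outside $U_s$. On $U_{s+1}$ we have $-3\varepsilon_s<d<0$, so $U_{s+1}\subset U_s$. Hence $f=\lim f_s$ equals $f_s$ outside $U_s$. It is $C^\infty$ and bounded below. By Proposition 15, the run on $f$ almost surely has infinitely many reports in $B(0,2)$, and so has a cluster point.

Let $\gamma$ and $b$ be the uniform limits of $\gamma_s$ and $b_s$. The function $f(u,\cdot)$ is strictly convex, with minimum value $b(u)$ at $\gamma(u)$. Any local minimizer of $f$ must therefore lie on the continuous curve $v=\gamma(u)$. For $u<u'$, the difference $b_s(u)-b_s(u')$ is non-decreasing in $s$ and eventually positive. So $b$ is strictly decreasing, and $f$ has no local minimizer.

*Part (b).* We construct a valley whose floor tilts back and forth. Let $\kappa(u)$ be the point of $[-1,1]$ nearest to $u$, and now put

$$b_s(u)=|u-\kappa(u)|+4^{-s}\big(2-(-1)^s\kappa(u)\big).$$

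The only local minimizer of $b_s$ is $(-1)^s$, and $0<b_s-b_{s+1}<3\cdot4^{-s}$. Starting from $f_1=|v|+b_1(u)$, $c_1=0$ and $w_0=1$, we construct continuous functions $f_s$ such that:

1. $f_s(u,\cdot)$ strictly decreases up to $c_s$ and strictly increases afterwards, with $f_s(u,c_s)=b_s(u)$.
2. $f_s-f_1$ is bounded and depends on $u$ only through $\kappa(u)$.

Then $f_s$ has bounded level sets, and its only local minimizer is $((-1)^s,c_s)$.

Let $E_s$ be the property that some report $z_m$ with $m\ge s$ lies within $\frac12$ of this point. Choose $t_s$ by which $E_s$ holds on $f_s$ with probability at least $1-2^{-s}$. Choose $0<w_s\le w_{s-1}/2$ so small that the first $t_s$ trial points on $f_s$ meet $U_s=\{c_s<v<c_s+w_s\}$ with probability at most $2^{-s}$, and also

$$f_s(u,c_s+w_s)\le b_s(u)+4^{-s}\quad\text{for all }u.$$

The latter is possible by property 2 and uniform continuity on compact sets.

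Set $c_{s+1}=c_s+w_s/2$. Let $f_{s+1}=f_s$ outside $U_s$, let $f_{s+1}(u,c_{s+1})=b_{s+1}(u)$, and interpolate linearly in $v$ across each half of $U_s$. Both properties persist. On $U_s$, both $f_s$ and $f_{s+1}$ lie between $b_{s+1}(u)$ and $b_s(u)+4^{-s}$, so $|f_{s+1}-f_s|\le4^{1-s}$.

The uniform limit $f$ is thus continuous with bounded level sets. Since $U_{s+1}\subset U_s$, it equals $f_s$ outside $U_s$. By Proposition 15, almost surely $E_s$ holds on $f$ for all large $s$. As $\{c_s\}$ is bounded, there is one cluster point with $u\ge\frac12$ and another with $u\le-\frac12$. □

Two other features of the method are also forced. Consider any method with the properties in Corollary 12, for some finite $h>0$. On the linear function $f(x)=x_1$ it almost surely has no cluster point.

Firstly, its trial points on this function are almost surely dense in $\mathbb{R}^n$. Otherwise some rational cube is missed with positive probability. Subtracting a tall continuous bump supported in that cube would create a point of $M_h$ without changing those runs. So the search region must be allowed to grow.

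Secondly, it cannot always find minimizers that are not visible. Only countably many points are evaluated with positive probability on $x_1$. Lowering $x_1$ at any other single point gives a lower semi-continuous function with an essential local minimizer, and almost surely leaves the run unchanged.

The results here are asymptotic. The batch sizes $N_k$ grow rapidly, no numerical tests are reported, and no claim of efficiency is made. Even for quartic polynomials, deciding whether a local minimizer exists is NP-hard [1].

## 8 Conclusion

A screening test and a restart rule have been added to the hybrid method of Robertson, Price and Reale. For a positive radius $h$, and any measurable objective that is bounded below on bounded sets, the resulting method almost surely converges to one point of $M_h$ or has exactly $M_h$ as its set of cluster points. Escape to infinity then occurs only when $M_h$ is empty. With $h=0$, the whole sequence almost surely converges to a visible minimizer whenever a thick one exists, which covers locally Hölder and tame objectives. In two or more dimensions, no method converges to a local minimizer of every continuous function with bounded level sets. Nor can any method find a local minimizer of every $C^\infty$ function that has one while avoiding false cluster points on the rest.
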